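# Absolute Continuity of the Optimal Value and the Envelope Formula in Irregular Mathematical Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study finite-dimensional parametric minimization problems with equality and inequality constraints and with nonempty, uniformly bounded feasible sets. The Mangasarian–Fromovitz condition is not assumed. Suppose that the data are real-analytic and that the optimal value is continuous on a compact subanalytic parameter set, so that it is Hölder with some rational exponent $\alpha\in(0,1)$. We prove that the value is absolutely continuous along every path of smoothness $k>1/\alpha$ in this set, with derivative in weak $L^{1/(1-\alpha)}$. Neither the threshold $1/\alpha$ nor the integrability exponent can be improved. If, for every parameter, some solution is 2-regular in a critical direction, then the increment of the value is the integral of the parameter derivative of the generalized Lagrangian of Avakov, Arutyunov, and Izmailov. The method also gives the endpoint weak-type estimate for the roots of a monic polynomial whose coefficients have smoothness greater than its degree. For $C^\infty$ data and paths, assuming a uniformly exact penalty of power $\alpha$, we obtain absolute continuity with derivative in every $L^q$, $q<1/(1-\alpha)$.

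## 1. INTRODUCTION

Let $A\subset\mathbb R^N$ be a compact set of parameters. With each $a\in A$ we associate the problem

$$f(x,a)\to\min,\qquad x\in D(a),\tag{1.1}$$

where

$$D(a)=\{x\in\mathbb R^n\mid F(x,a)=0,\ g(x,a)\le0\},\tag{1.2}$$

and $f$, $F$, and $g$ are $C^\infty$ mappings of $\mathbb R^n\times\mathbb R^N$ into $\mathbb R$, $\mathbb R^l$, and $\mathbb R^m$. We always assume that the sets $D(a)$, $a\in A$, are nonempty and lie in the interior of a fixed closed cube $X_0$. The optimal value is denoted by $v(a)$, and a solution means a global solution. The problem is called *analytic* if $f$, $F$, and $g$ are real-analytic and $A$ is subanalytic. This includes polynomial data with semialgebraic $A$.

One of the main uses of Lagrange multipliers is to compute changes of the optimal value. Let $L=f+\langle\lambda,F\rangle+\langle\mu,g\rangle$, and let $a(t)$, $0\le t\le1$, be a smooth path in $A$. If the gradients of the active constraints are linearly independent at all solutions, then

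$$v(a(1))-v(a(0))=\int_0^1\Bigl\langle\frac{\partial L}{\partial a},\dot a(t)\Bigr\rangle dt,\tag{1.3}$$

where the derivative is evaluated at a solution and its multiplier. For this envelope formula and related results, see [1–3]. A recent version for definable data, which allows nonunique solutions and multipliers, is given in [4]. When the constraints depend on the parameter, such formulas are obtained under conditions that keep the multipliers bounded. The standard one is the Mangasarian–Fromovitz constraint qualification (MFCQ).

If the MFCQ fails, two difficulties arise. The first is that classical multipliers may not exist. Developing the construction of [5], Avakov, Arutyunov, and Izmailov [6] obtained necessary conditions for this case in terms of the generalized Lagrangian

$$L_2=f(x,a)+\langle\lambda^1,F(x,a)\rangle+\langle\mu^1,g(x,a)\rangle+\langle\lambda^2,F'(x,a)h\rangle+\langle\mu^2,g'(x,a)h\rangle.\tag{1.4}$$

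Here $h\in\mathbb R^n$, primes denote derivatives in $x$, and the multiplier of the objective is set equal to one.

The second difficulty is that $v$ need not be Lipschitz, and the multipliers may blow up near irregular parameters. Sensitivity theory gives Hölder estimates near such a parameter (see, e.g., [7]). These estimates alone imply neither that the integral in (1.3) converges nor that $v(a(t))$ has no singular part. For an analytic problem and an analytic path, $v(a(t))$ is piecewise monotone and the question is elementary. A smooth path, however, can meet the irregular parameters infinitely often, even on a Cantor set of times of positive measure.

We prove that (1.3) survives in this situation if $L$ is replaced by $L_2$. The main step is Theorem 1: an $\alpha$-Hölder subanalytic function on a compact set is absolutely continuous along every path of smoothness $k>1/\alpha$, with derivative in weak $L^{1/(1-\alpha)}$. For analytic problems this requires only the continuity of $v$ on $A$. If, for every $a\in A$, some solution satisfies the second-order 2-regularity condition of [6] in a critical direction, we obtain the full envelope formula (Theorem 2).

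For $C^\infty$ data, continuity of $v$ is not enough. We treat this case under the assumption of a uniformly exact power penalty (Theorem 3). We also show that, when the parameter is the right-hand side of the constraints and ranges over a box, the classical multipliers are integrable without any regularity assumption (Theorem 4).

The closest results to Theorem 1 known to us concern roots of polynomials. Ghisi and Gobbino [8] proved the weak-type estimate for radicals of a real function. Parusiński and Rainer [9, 10] proved that a continuous root of a monic polynomial of degree $d$ with $C^{d-1,1}$ coefficients belongs to $W^{1,q}$ for all $q<d/(d-1)$. In [10] they asked whether its derivative belongs to weak $L^{d/(d-1)}$. Corollary 2 gives a positive answer for coefficients of any smoothness greater than $d$. We do not cover the limiting class $C^{d-1,1}$, in which the question was posed, or the case $k=1/\alpha$ of Theorem 1. Also, unlike [6], we work only in finite dimensions.

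Replacing a smooth mapping by its Taylor polynomials and applying uniform bounds from real algebraic geometry is Yomdin's method [11]. To reach the threshold $1/\alpha$ and the endpoint estimate, we combine it with the quasi-convex decomposition of Kurdyka and Parusiński [12].

Our notation is as follows. Norms are Euclidean, $\operatorname{mes}$ is Lebesgue measure, and $g_+$ is the componentwise positive part of $g$. The letter $\alpha$ denotes a rational number in $(0,1)$, and

$$p=\frac1{1-\alpha}.$$

A function $w$ on $[0,1]$ belongs to *weak $L^p$* if $\operatorname{mes}\{|w|>s\}\le Cs^{-p}$ for all $s>0$. It then belongs to $L^q$ for $1\le q<p$. Write a real number $k>1$ as $k=d+\gamma$, with $d$ an integer and $0<\gamma\le1$. A path has *smoothness $k$* if it has $d$ derivatives and the last one is Hölder with exponent $\gamma$. The corresponding norm is $\|\cdot\|_k$. Positive constants $c$ and $C$ may change from line to line.

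## 2. AUXILIARY RESULTS

We call a set or a function *definable* if it is globally subanalytic. Semialgebraic sets, compact subanalytic sets, and restrictions of analytic functions to compact boxes are definable. The class is closed under Boolean operations and projections. A *definable family* is the family of fibers of a definable set.

We use the standard theorems on smooth cell decomposition, uniform finiteness, definable choice, and triangulation [13]. By the Łojasiewicz inequality, a continuous definable function on a compact set is Hölder. If a definable function $\varphi$ on a set $A$ is $\alpha$-Hölder with constant $H$, then

$$a\mapsto\inf_{b\in A}\bigl(\varphi(b)+H|a-b|^\alpha\bigr)\tag{2.1}$$

is a definable extension of $\varphi$ to $\mathbb R^N$ with the same exponent and constant.

The next statement is the quasi-convex decomposition theorem with parameters [12, Section 1].

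**Proposition 1.** *For every definable family of subsets of a Euclidean space there is $M_0\ge1$ with the following property. Each member is a union of at most $M_0$ pieces, and any two points $z_1,z_2$ of one piece can be joined within that piece by an arc of length at most $M_0|z_1-z_2|$.*

We use it to study the time that an arbitrary Lipschitz curve spends in a definable set.

**Lemma 1.** *For every definable family $\mathcal B$ of subsets of $\mathbb R\times\mathbb R^N$ there is $M\ge1$ with the following property. Let $B\in\mathcal B$ and $\sigma,\tau>0$, and let $y(\cdot)$ be a $\sigma$-Lipschitz mapping of an interval $I$ into $\mathbb R^N$ such that*

$$\operatorname{mes}\{t\in I\mid (t,y(t))\in B\}>M\tau.$$

*Then there exist a closed interval $J$ of length $\tau$ and a point $y_0\in\mathbb R^N$ such that*

$$\forall\,t\in J\quad\exists\,y:\qquad (t,y)\in B,\quad |y-y_0|\le M\sigma\tau.\tag{2.2}$$

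**Proof.** The sets $B^\sigma=\{(t,y/\sigma)\mid(t,y)\in B\}$, where $B\in\mathcal B$ and $\sigma>0$, form a definable family. Take $M_0$ from Proposition 1 for this family, and put $M=4M_0$.

The curve $t\mapsto(t,y(t)/\sigma)$ is 2-Lipschitz. By assumption, it visits one of the pieces of $B^\sigma$ at two times $t_1<t_2$ with $t_2-t_1\ge\tau$. Join the corresponding points by an arc in $B^\sigma$ of length at most $2M_0(t_2-t_1)$.

Let $r=\lfloor(t_2-t_1)/\tau\rfloor$, so that $r\ge(t_2-t_1)/(2\tau)$. Mark the points at which the first coordinate of the arc first reaches $t_1+i\tau$, $i=0,\dots,r$. They bound $r$ consecutive subarcs, one of which has length at most $4M_0\tau$. The projection of this subarc onto the $t$-axis contains an interval $J$ of length $\tau$. If $(t_0,y_0/\sigma)$ is its initial point, then (2.2) holds. The lemma is proved.

The next two lemmas identify the derivative of a critical value. The first uses the stratification argument behind the projection formula of [14].

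**Lemma 2.** *Let $\Lambda(z,a)$ be a definable $C^1$ function on an open subset of $\mathbb R^r\times\mathbb R^N$. Let $v\colon A\to\mathbb R$ be definable, let $a(\cdot)$ be a $C^1$ path in $A$, and put $u(t)=v(a(t))$.*

*Then, at all but countably many points $t$ where $u$ is differentiable,*

$$\dot u(t)=\langle\Lambda_a(z,a(t)),\dot a(t)\rangle$$

*for every $z$ such that $\Lambda_z(z,a(t))=0$ and $\Lambda(z,a(t))=u(t)$.*

**Proof.** Partition $A$ into finitely many definable $C^1$ submanifolds on which $v$ is $C^1$, and let $W$ be one of them. Call $a\in W$ exceptional if there is $z$ with $\Lambda_z(z,a)=0$ and $\Lambda(z,a)=v(a)$ for which the restriction of $\Lambda_a(z,a)$ to $T_aW$ differs from $d(v|_W)(a)$.

The exceptional set is definable. Suppose that it has nonempty interior in $W$. By definable choice, on a smaller open set we can choose such a point $z(a)$ of class $C^1$. Differentiating $v(a)=\Lambda(z(a),a)$ gives a contradiction. Hence the closure of the exceptional set in $W$ has smaller dimension than $W$. Remove this closure and repeat the argument on it. After finitely many steps, $A$ is partitioned into finitely many submanifolds without exceptional points.

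Let $W$ belong to this partition. The set $\{t\mid a(t)\in W\}$ has at most countably many isolated points. At any other point of this set, $\dot a(t)$ is tangent to $W$, and $\dot u(t)=d(v|_W)(a(t))\dot a(t)$ if $u$ is differentiable there. The lemma is proved.

**Lemma 3.** *Let $\Lambda(z,t)$ be a $C^\infty$ function on $\mathbb R^r\times\mathbb R$, and let $u$ be a real function on $[0,1]$.*

*Then, at almost every point $t$ where $u$ is differentiable, $\dot u(t)=\Lambda_t(z,t)$ for every $z$ such that $\Lambda_z(z,t)=0$ and $\Lambda(z,t)=u(t)$.*

**Proof.** We follow the usual proof of Sard's theorem. Let $S$ consist of the points $(z,t)$ for which $\Lambda_z=0$, $\Lambda=u(t)$, and $\dot u(t)$ exists but differs from $\Lambda_t$. The form $\omega=d\Lambda-\Lambda_t\,dt$ vanishes at every point of $S$. We show, by induction on the dimension of a $C^\infty$ submanifold $W$, that the projection of $S\cap W$ onto the $t$-axis has measure zero. In dimension zero this projection is countable.

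Let $\dim W\ge1$. Consider first the points of $S\cap W$ at which the pullback of $\omega$ to $W$ does not vanish to infinite order. At such a point, in a chart, some partial derivative of a coefficient of the pullback vanishes and has nonzero differential. These points therefore lie on countably many hypersurfaces of $W$, and the induction hypothesis applies. The critical points of $t|_W$ are dealt with by Sard's theorem.

Near any remaining point $\zeta\in S\cap W$, take coordinates $(t,\eta)$ on $W$. The derivative of $\Lambda|_W$ in $\eta$ vanishes to infinite order at $\zeta$, and its derivative in $t$ at $\zeta$ equals $\Lambda_t(\zeta)$. Fix $K>\dim W$. Moving first in $\eta$ and then in $t$, we obtain

$$\Lambda(\tilde\zeta)-\Lambda(\zeta)=(\Lambda_t(\zeta)+o(1))(\tilde t-t)+O(|\tilde\zeta-\zeta|^K)$$

as $\tilde\zeta\to\zeta$ in $W$. If $\tilde\zeta\in S$, the left-hand side also equals $(\dot u(t)+o(1))(\tilde t-t)$. Since $\dot u(t)\ne\Lambda_t(\zeta)$, it follows that $|\tilde t-t|=O(|\tilde\zeta-\zeta|^K)$.

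Thus the remaining points form a countable union of sets on each of which $t$ satisfies a Hölder condition with exponent $K>\dim W$. The image of each of these sets has measure zero. The lemma is proved.

Finally, for a continuous function $u$ on $[0,2]$ we put

$$U_j(t)=2^j\bigl(u(t+2^{-j})-u(t)\bigr),\qquad \Delta_\delta^2u(t)=u(t+2\delta)-2u(t+\delta)+u(t).$$

Then, on $[0,1]$,

$$U_{j-1}-U_j=\frac{\Delta^2_\delta u}{2\delta}\qquad\text{for }\delta=2^{-j},\ j\ge1,\tag{2.3}$$

$$u(t_2)-u(t_1)=\lim_{j\to\infty}\int_{t_1}^{t_2}U_j(t)\,dt.\tag{2.4}$$

## 3. 2-REGULARITY AND GENERALIZED MULTIPLIERS

In this section $a\in A$ and $x\in D(a)$ are fixed, and derivatives are evaluated at $(x,a)$. Let $I(x)=\{i\mid g_i(x,a)=0\}$ and

$$H_1=\{h\mid F'h=0,\ \ g_i'h\le0\ \ \forall\,i\in I(x)\}.$$

A direction $h\in H_1$ is *critical* if $f'h\le0$. For $h\in H_1$, put $I(x,h)=\{i\in I(x)\mid g_i'h=0\}$ and

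$$S_2(h)=\{\xi\mid F'\xi+F''[h,h]=0,\ \ g_i'\xi+g_i''[h,h]\le0\ \ \forall\,i\in I(x,h)\}.$$

For $w=(\xi^1,\xi^2)$ in the convex set $\mathbb R^n\times S_2(h)$, define the affine mappings

$$\Psi(w)=F'\xi^1+3F''[h,\xi^2]+F'''[h,h,h],\qquad \Gamma_i(w)=g_i'\xi^1+3g_i''[h,\xi^2]+g_i'''[h,h,h].$$

The following notion is due to [6, Definition 2].

**Definition 1.** The point $x$ is *second-order 2-regular in a direction* $h\in H_1$ if $0\in\operatorname{int}\Psi(\mathbb R^n\times S_2(h))$ and there is $\bar w\in\mathbb R^n\times S_2(h)$ such that $\Psi(\bar w)=0$ and $\Gamma_i(\bar w)<0$ for all $i\in I(x)$.

For the critical direction $h=0$, this is the MFCQ. If $S_2(h)\ne\varnothing$, the condition also follows from ordinary 2-regularity in the direction $h$ [6, Section 3]. When we speak below of 2-regularity, we mean the weaker condition of Definition 1.

**Definition 2.** A *generalized multiplier* at $x$ is a tuple $(h,\lambda^1,\lambda^2,\mu^1,\mu^2)$ with $h\in H_1$ such that

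$$\frac{\partial L_2}{\partial x}=0,\qquad (F')^*\lambda^2+(g')^*\mu^2=0,\tag{3.1}$$

$$\mu^1\ge0,\qquad\mu^2\ge0,\qquad\langle\mu^1,g\rangle=\langle\mu^2,g\rangle=0.\tag{3.2}$$

Classical multipliers correspond to $h=0$, $\lambda^2=0$, and $\mu^2=0$. We need the following part of [6, Theorem 4 and the observation after its proof].

**Proposition 2.** *If a solution $x$ is second-order 2-regular in a critical direction $h$, then there is a generalized multiplier at $x$ with this $h$.*

The same regularity condition ensures that the value is continuous.

**Proposition 3.** *If some solution $x$ for the parameter $a$ is second-order 2-regular in some direction $h\in H_1$, then $v\colon A\to\mathbb R$ is continuous at $a$.*

**Proof.** Lower semicontinuity follows from the compactness of $X_0$. We prove upper semicontinuity.

Choose $w_0,\dots,w_l\in\mathbb R^n\times S_2(h)$ whose images under $\Psi$ are the vertices of a simplex containing zero in its interior. Replacing $w_j$ by $\bar w+\theta(w_j-\bar w)$ with small $\theta>0$, we may assume that $\Gamma_i(w_j)<0$ for all $j$ and all $i\in I(x)$. Barycentric coordinates then give an affine mapping $y\mapsto w(y)=(\xi^1(y),\xi^2(y))$ on a ball $|y|\le\rho$ such that

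$$\xi^2(y)\in S_2(h),\qquad\Psi(w(y))=y,\qquad\Gamma_i(w(y))<0\quad\forall\,i\in I(x).$$

Put

$$x_\varepsilon(y)=x+\varepsilon h+\frac{\varepsilon^2}2\xi^2(y)+\frac{\varepsilon^3}6\xi^1(y).$$

By Taylor's formula, uniformly on the ball,

$$F(x_\varepsilon(y),a)=\frac{\varepsilon^3}6y+O(\varepsilon^4),\qquad g_i(x_\varepsilon(y),a)\le\frac{\varepsilon^3}6\Gamma_i(w(y))+O(\varepsilon^4)\quad\forall\,i\in I(x,h).$$

For every other index $i$, either $g_i(x,a)<0$, or $g_i(x,a)=0$ and $g_i'h<0$. Hence, for any sufficiently small fixed $\varepsilon>0$ and all $b$ near $a$, we have

$$g(x_\varepsilon(y),b)<0,\qquad |y-6\varepsilon^{-3}F(x_\varepsilon(y),b)|\le\rho$$

throughout the ball. Brouwer's theorem gives $y$ with $F(x_\varepsilon(y),b)=0$, so that $x_\varepsilon(y)\in D(b)$. Therefore,

$$\limsup_{b\to a}v(b)\le\max_{|y|\le\rho}f(x_\varepsilon(y),a).$$

The right-hand side tends to $v(a)$ as $\varepsilon\to0$. The proposition is proved.

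The reason why $L_2$ enters the envelope formula is that (3.1) and (3.2) make it stationary in $h$ and in the multipliers, as well as in $x$.

**Lemma 4.** *Let $x$ be a solution and $(h,\lambda^1,\lambda^2,\mu^1,\mu^2)$ a generalized multiplier at $x$. In (1.4), fix at zero those components of $\mu^1$ and $\mu^2$ that vanish in this tuple. Denote the resulting function by $\Lambda(z,a)$, where $z$ collects all remaining variables other than $a$.*

*Then $\Lambda_z=0$ and $\Lambda=v(a)$ at the given point.*

**Proof.** The two equalities in (3.1) say that the derivatives in $x$ and $h$ vanish. The derivatives in $\lambda^1$ and $\lambda^2$ are $F=0$ and $F'h=0$. If $\mu_i^1>0$, the derivative in $\mu_i^1$ is $g_i=0$.

Applying the second equality in (3.1) to $h$ gives $\sum_i\mu_i^2g_i'h=0$. By (3.2) and the inclusion $h\in H_1$, every term is nonpositive. Thus, if $\mu_i^2>0$, the derivative in $\mu_i^2$ is $g_i'h=0$. The same relations show that all terms of (1.4) except $f$ vanish. The lemma is proved.

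Only finitely many functions $\Lambda$ arise in this way.

## 4. HÖLDER DEFINABLE FUNCTIONS ALONG SMOOTH PATHS

**Theorem 1.** *Let $\varphi$ be a definable $\alpha$-Hölder function on a set $A\subset\mathbb R^N$, and let $k>1/\alpha$ and $R>0$.*

*Then there is $C$ such that, for every path $a\colon[0,1]\to A$ with $\|a\|_k\le R$, the function $u=\varphi\circ a$ is absolutely continuous and*

$$\operatorname{mes}\{t\in[0,1]\mid|\dot u(t)|>s\}\le Cs^{-p}\qquad\forall\,s>0.\tag{4.1}$$

**Proof.** By (2.1), we may assume that $\varphi$ is defined on $\mathbb R^N$ and has Hölder constant $H>0$. Write $k=d+\gamma$ as in Section 1, and continue the path to $[0,2]$ by its Taylor polynomial of degree $d$ at $1$. The Hölder constant of its $d$th derivative is still at most $R$. The function $u$ is $\alpha$-Hölder on $[0,2]$ with some constant $H_1>0$. This constant and all constants below depend only on $\varphi$, $\alpha$, $k$, and $R$.

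We estimate the function $U^*=\sup_{j\ge0}|U_j|$ on $[0,1]$. Fix an integer $i\ge0$ and put

$$s=2H_12^{i(1-\alpha)}.\tag{4.2}$$

Then $|U_r|\le s/2$ for $r\le i$. Suppose that $U^*(t)>s$. Since $\sum_{j\ge1}1/(4j^2)<1/2$, there is a least $j\ge1$ for which

$$|U_{i+j}(t)-U_{i+j-1}(t)|>\frac s{4j^2},$$

and for this $j$ we have $|U_{i+j-1}(t)|\le s$. Put $\delta=2^{-i-j}$ and $\nu=4j^2$. By (2.3), the point $t$ belongs to

$$E_j=\Bigl\{t\in[0,1]\Bigm| |u(t+2\delta)-u(t)|\le2s\delta,\ \ |\Delta_\delta^2u(t)|>\frac{2s\delta}\nu\Bigr\}.$$

Thus $\{U^*>s\}\subset\bigcup_{j\ge1}E_j$.

For a polynomial mapping $P\colon\mathbb R\to\mathbb R^N$ of degree at most $d$, put $\psi(t,y)=\varphi(P(t)+y)$ and

$$B_\pm=\Bigl\{(t,y)\Bigm| |\psi(t+2\delta,y)-\psi(t,y)|\le3s\delta,\ \ \pm\Delta_\delta^2\psi(t,y)\ge\frac{s\delta}\nu\Bigr\},$$

where the differences are taken in $t$. Regard the coefficients of $P$ and the positive numbers $s$, $\delta$, and $\nu$ as real parameters. Then all these sets belong to one definable family. Let $M$ be its constant from Lemma 1. In particular, $M$ does not depend on $i$, $j$, or $P$.

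Fix $j$, and define $\tau$, $\varepsilon$, $\sigma$, and $\ell$ by

$$\tau=7\nu\delta,\qquad\varepsilon=\frac{s\delta}{8\nu},\qquad H(M\sigma\tau)^\alpha=\varepsilon,\qquad\ell=\min\bigl\{1,(\sigma/R)^{1/(k-1)}\bigr\}.\tag{4.3}$$

We claim that neither $B_+$ nor $B_-$ can satisfy (2.2). Suppose that $B_+$ does, and put $w(t)=\psi(t,y_0)$. Changing $y$ by at most $M\sigma\tau$ changes any value of $\psi$ by at most $\varepsilon$. Hence, for every $t\in J$,

$$|w(t+2\delta)-w(t)|\le3s\delta+2\varepsilon<\frac72s\delta,\qquad\Delta_\delta^2w(t)\ge\frac{s\delta}\nu-4\varepsilon=\frac{s\delta}{2\nu}.\tag{4.4}$$

Let $G(t)=w(t+2\delta)-w(t)$. If $t$ and $t+\delta$ lie in $J$, then

$$G(t+\delta)-G(t)=\Delta_\delta^2w(t)+\Delta_\delta^2w(t+\delta)\ge\frac{s\delta}\nu.$$

The interval $J$ consists of $7\nu$ steps of length $\delta$, so $G$ increases by at least $7s\delta$ between its endpoints. This contradicts the first inequality in (4.4). For $B_-$, replace $w$ by $-w$. By Lemma 1, the graph of any $\sigma$-Lipschitz mapping therefore lies in $B_+\cup B_-$ for a set of times of measure at most $2M\tau$.

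We next show that

$$\operatorname{mes}E_j\le C\nu\delta/\ell.\tag{4.5}$$

This is immediate if $4\delta>\ell$, so assume that $4\delta\le\ell$. Cover $[0,1]$ by at most $3/\ell$ intervals $I=[t_0,t_0+\ell/2]$ with $t_0\in[0,1]$. For one such interval, let $P$ be the Taylor polynomial of $a$ of degree $d$ at $t_0$, and put $y(t)=a(t)-P(t)$. On $[t_0,t_0+\ell]$ we have $|\dot y|\le R\ell^{k-1}\le\sigma$. Consequently, for $t\in I$ and $r=0,1,2$,

$$|u(t+r\delta)-\psi(t+r\delta,y(t))|\le H(2\sigma\delta)^\alpha\le\varepsilon.$$

Comparing the definitions of $E_j$ and $B_\pm$, we see that $(t,y(t))\in B_+\cup B_-$ for all $t\in E_j\cap I$. Hence $\operatorname{mes}(E_j\cap I)\le2M\tau$. Summation over the intervals proves (4.5).

By (4.2) and (4.3),

$$\sigma=c\,\nu^{-1-1/\alpha}s^{1/\alpha}\delta^{1/\alpha-1}=c\,(2H_1)^{1/\alpha}\nu^{-1-1/\alpha}2^{-j(1/\alpha-1)}.$$

This expression does not depend on $i$. It follows that $\ell\ge c\,\nu^{-\kappa}2^{-\theta j}$, where

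$$\kappa=\frac{1+1/\alpha}{k-1},\qquad\theta=\frac{1/\alpha-1}{k-1}.$$

The assumption $k>1/\alpha$ means that $\theta<1$. Therefore (4.5) yields

$$\operatorname{mes}\{U^*>s\}\le C2^{-i}\sum_{j\ge1}j^{2+2\kappa}2^{-(1-\theta)j}\le C2^{-i}\le Cs^{-p}.$$

The levels (4.2) form a geometric progression, and the estimate is trivial below the first level. Hence it holds for all $s>0$ with another constant. In particular, $U^*$ is integrable, because $p>1$. By (2.4),

$$|u(t_2)-u(t_1)|\le\int_{t_1}^{t_2}U^*(t)\,dt\qquad\text{for }0\le t_1<t_2\le1.$$

Thus $u$ is absolutely continuous and $|\dot u|\le U^*$ almost everywhere. The theorem is proved.

Theorem 1 gives a regularity result for implicit functions that involves no assumption on the derivative of the system. It applies, for example, to an analytic system of equations and nonstrict inequalities on a compact box that has finitely many solutions for each value of the parameter.

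**Corollary 1.** *Let $S\subset\mathbb R^N\times\mathbb R^n$ be a compact definable set all of whose fibers $S(a)\subset\mathbb R^n$ are finite.*

*Then there is $\alpha$ with the following property. If a path $a(\cdot)$ has smoothness $k>1/\alpha$, then every continuous branch $x(t)\in S(a(t))$ is absolutely continuous, and $|\dot x|$ belongs to weak $L^p$.*

**Proof.** Treating each coordinate of $x$ separately, we may assume that $n=1$. By cell decomposition and triangulation, the projection of $S$ onto $\mathbb R^N$ can be triangulated so that, over each open simplex, $S$ is a finite union of graphs of continuous definable functions.

The cluster set of such a function at a boundary point of the simplex is connected, since the function is bounded and the open simplex is locally connected at that point. It is also contained in a finite fiber. Hence the function extends continuously to the closed simplex. By the Łojasiewicz inequality and (2.1), $S$ is covered by the graphs of finitely many definable functions $\varphi_r$ on $\mathbb R^N$ with a common Hölder exponent $\alpha$.

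Theorem 1 applies to each $u_r=\varphi_r\circ a$. For any interval $J$, the connected set $x(J)$ is contained in $\bigcup_ru_r(J)$, and so

$$\operatorname{osc}_Jx\le\sum_r\operatorname{osc}_Ju_r\le\int_J\sum_r|\dot u_r|\,dt.\tag{4.6}$$

Both assertions follow. The corollary is proved.

**Corollary 2.** *Suppose that the complex coefficients of a monic polynomial of degree $d\ge2$ depend on $t\in[0,1]$ with smoothness $k>d$.*

*Then every continuous root is absolutely continuous, and its derivative belongs to weak $L^{d/(d-1)}$. The constant in the estimate depends only on $d$, $k$, and a bound for the norms $\|\cdot\|_k$ of the coefficients.*

**Proof.** On a closed ball in the space of coefficients, the roots of two polynomials can be paired so that corresponding roots differ by at most a constant times the distance between the coefficients raised to the power $1/d$ [15, Section 1.3]. Hence the real parts of the roots, arranged in increasing order, are semialgebraic $1/d$-Hölder functions on this ball. The same holds for the imaginary parts. It remains to apply Theorem 1 and argue as in (4.6). The corollary is proved.

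**Example 1.** Let $\varphi(a)=|a|^\alpha$ on $\mathbb R$. For the path $a(t)=t$, the derivative of $\varphi\circ a$ does not belong to $L^p$. Thus weak $L^p$ cannot be replaced by $L^p$.

Now let $1<k<1/\alpha$. Choose disjoint subintervals of $[0,1]$ of lengths $\ell_j=cj^{-1/(k\alpha)}$. On the $j$th interval, let $a$ be a rescaled copy, of height $\ell_j^k$, of a fixed nonnegative smooth bump supported in its interior. Put $a=0$ elsewhere. This path has smoothness $k$, while the variation of $\varphi\circ a$ is at least $\sum_j\ell_j^{k\alpha}=\infty$. Thus the threshold $1/\alpha$ cannot be lowered.

## 5. THE ENVELOPE FORMULA FOR ANALYTIC PROBLEMS

**Theorem 2.** *Suppose that problem* (1.1), (1.2) *is analytic.*

(a) *Let $v$ be continuous on $A$. Then $v$ is $\alpha$-Hölder for some $\alpha$. For every such $\alpha$ and every path $a(\cdot)$ in $A$ of smoothness $k>1/\alpha$, the function $u=v\circ a$ is absolutely continuous and satisfies* (4.1). *Moreover, for almost every $t$,*

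$$\dot u(t)=\Bigl\langle\frac{\partial L_2}{\partial a},\dot a(t)\Bigr\rangle\tag{5.1}$$

*for every solution corresponding to $a(t)$ and every generalized multiplier at that solution.*

(b) *Suppose that, for every $a\in A$, some solution is second-order 2-regular in a critical direction. Then $v$ is continuous on $A$, and for every $a\in A$ some solution has a generalized multiplier. For every path as in* (a) *and any choice of a solution and a generalized multiplier at each time,*

$$v(a(1))-v(a(0))=\int_0^1\Bigl\langle\frac{\partial L_2}{\partial a},\dot a(t)\Bigr\rangle dt,\tag{5.2}$$

*and the integrand belongs to weak $L^p$.*

**Proof.** The function $v$ is definable, since the minimization takes place in $X_0$. If it is continuous, it is Hölder by the Łojasiewicz inequality. Theorem 1 then gives absolute continuity and (4.1).

Restrict $x$ to the interior of $X_0$ and $a$ to a bounded open box containing $A$. The finitely many functions $\Lambda$ of Lemma 4 are then definable, because they are polynomial in $h$ and in the multipliers. Applying Lemma 2 to each of them and using Lemma 4, we obtain (5.1). This proves (a).

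Under the hypothesis of (b), Proposition 3 gives continuity, and Proposition 2 gives the multipliers. By (a), the integrand in (5.2) equals $\dot u$ almost everywhere, whatever choice is made. In particular, it is measurable and belongs to weak $L^p$. Formula (5.2) follows from the absolute continuity of $u$. The theorem is proved.

**Remark 1.** If the problem is analytic and $v$ is continuous, the set of pairs consisting of a parameter and a solution is compact and definable. If, in addition, each problem has finitely many solutions, Corollary 1 applies. Every continuous branch of solutions along a sufficiently smooth path is then absolutely continuous and, in particular, has finite length.

The next example shows that the additional terms of $L_2$ can make a nonzero contribution to (5.2).

**Example 2.** Let $A=[0,1]^2$, and consider the problem

$$x_2+x_2^2-x_1\to\min,\qquad (x_1-a_2)^2-x_2^2-a_1\le0,\quad -x_2\le0,\quad x_2-1\le0.$$

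At feasible points, $x_1\le a_2+x_2+\sqrt{a_1}$. Hence the unique solution is $(a_2+\sqrt{a_1},0)$, and

$$v(a)=-a_2-\sqrt{a_1}.$$

For $a_1>0$, the MFCQ holds, and the multiplier of the first constraint is $1/(2\sqrt{a_1})$.

For $a_1=0$, there is no classical multiplier. However, Definition 1 holds in the critical direction $h=(1,1)$, with $\bar w=((0,1),(0,1))$. For any $\beta\ge0$, the vectors $\mu^1=(\beta,0,0)$ and $\mu^2=(1/2,0,0)$ define a generalized multiplier, and

$$\frac{\partial L_2}{\partial a}=(-\beta,-1).$$

Thus Theorem 2(b) applies with $\alpha=1/2$.

Take $a(t)=(b(t),t)$, where $b\colon[0,1]\to[0,1]$ is a $C^\infty$ function whose zero set is a Cantor set $K$ of positive measure. On $K$ we have $\dot b=0$, and classical multipliers do not exist. The integrand in (5.2) equals $-1$ there, and this value comes entirely from the term containing $\mu^2$.

Using the paths of Example 1 for $a_1$, we also see that in this problem the integrand need not belong to $L^2$. Along a path of smoothness $k<2$, the value can have infinite variation.

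## 6. PROBLEMS WITH SMOOTH DATA

Without analyticity, continuity of the value does not imply its absolute continuity.

**Example 3.** Let $G\colon\mathbb R\to\mathbb R$ be a strictly increasing $C^\infty$ function whose derivative vanishes on a Cantor set $K\subset[0,1]$ of positive measure. Consider the problem $x\to\min$, $G(x)=a$, with $A=G([0,1])$. Its value $v=G^{-1}$ is continuous. It maps the null set $G(K)$ onto $K$, and so it is not absolutely continuous.

We therefore assume that a power penalty is exact, uniformly in the parameter. Namely, for some $c_0>0$,

$$f(x,a)+c_0\bigl(|F(x,a)|+|g(x,a)_+|\bigr)^\alpha\ge v(a)\qquad\forall\,x\in X_0,\quad\forall\,a\in A.\tag{6.1}$$

This holds, for instance, if $\operatorname{dist}(x,D(a))\le C(|F|+|g_+|)^\alpha$ on $X_0\times A$. Penalties of this kind for a single problem with 2-regular equality constraints were studied in [16]. We do not claim that pointwise 2-regularity implies the uniform condition (6.1).

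**Theorem 3.** *Suppose that* (6.1) *holds, and let $a(\cdot)$ be a $C^\infty$ path in $A$.*

*Then $u=v\circ a$ is absolutely continuous, and $\dot u\in L^q$ for all $1\le q<p$. For almost every $t$, equality* (5.1) *holds for every solution and every generalized multiplier at it. In particular,* (5.2) *holds whenever, for almost every $t$, some solution has a generalized multiplier.*

**Proof.** Extend the path smoothly to $\mathbb R$, and put $G(x,t)=(f,F,g)(x,a(t))$. By (6.1), on $[0,1]$ we have

$$u(t)=\min_{x\in X_0}\varphi(G(x,t)),\qquad\text{where}\quad\varphi(r,y,z)=r+c_0(|y|+|z_+|)^\alpha.$$

We use this formula to define $u$ on $[0,2]$. The function $\varphi$ is semialgebraic and $\alpha$-Hölder on bounded sets, so $u$ is $\alpha$-Hölder.

Fix an integer $k\ge2$. Given an integer $\nu\ge1$, divide $X_0$ into $\nu^n$ equal closed cubes $Q$, and divide $[0,2]$ into $\nu$ equal intervals $I$. On $Q\times I$, let $G_{Q,I}$ be the Taylor polynomial of $G$ of degree $k-1$ at the center, and put

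$$u_{Q,I}(t)=\min_{x\in Q}\varphi(G_{Q,I}(x,t)),\qquad t\in I.$$

These functions belong to one semialgebraic family. They are $\alpha$-Hölder with a constant independent of $\nu$, $Q$, and $I$, and

$$\bigl|u-\min_Qu_{Q,I}\bigr|\le C\nu^{-k\alpha}\qquad\text{on }I.\tag{6.2}$$

By cell decomposition and uniform finiteness, for each pair of cubes the interval $I$ splits into a bounded number of subintervals on which both corresponding functions are convex or concave and their difference does not change sign. Take a common refinement over all pairs. We obtain a partition of $[0,2]$ into at most $C\nu^{2n+1}$ intervals, on each of which the minimum in (6.2) is a single convex or concave function $w=u_{Q,I}$.

Let $0<\delta\le1/2$, and let $[t_1,t_2]$ be one of these intervals, of length at least $2\delta$. The function $\Delta_\delta^2w$ does not change sign on $[t_1,t_2-2\delta]$. Therefore,

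$$\int_{t_1}^{t_2-2\delta}|\Delta_\delta^2w|\,dt=\Bigl|\Bigl(\int_{t_2-2\delta}^{t_2-\delta}-\int_{t_1}^{t_1+\delta}\Bigr)\bigl(w(t+\delta)-w(t)\bigr)\,dt\Bigr|\le C\delta^{1+\alpha}.$$

The points not covered by these integrals occupy a set of measure at most $2\delta$ in each interval of the partition. On them we use the bound $|\Delta_\delta^2u|\le C\delta^\alpha$. Together with (6.2), this gives

$$\int_0^1|\Delta_\delta^2u|\,dt\le C\bigl(\nu^{2n+1}\delta^{1+\alpha}+\nu^{-k\alpha}\bigr).$$

Given $1\le q<p$, choose $\varepsilon>0$ so that $q(1-\alpha)<1-\varepsilon$. Take $\nu=\lceil\delta^{-\varepsilon/(2n+1)}\rceil$, and fix $k$ so large that $k\alpha\varepsilon/(2n+1)\ge2$. The last integral is then at most $C\delta^{1+\alpha-\varepsilon}$. Using $|\Delta_\delta^2u|\le C\delta^\alpha$ once more, we obtain

$$\|\Delta_\delta^2u\|_{L^q[0,1]}\le C\delta^{\alpha+(1-\varepsilon)/q}.$$

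The exponent on the right exceeds one. By (2.3), the sequence $U_j$ converges in $L^q[0,1]$. By (2.4), $u$ is absolutely continuous, and $\dot u$ is the limit of this sequence.

Finally, apply Lemma 3 to the functions $\Lambda(z,a(t))$ from Lemma 4. This gives (5.1), and integration gives (5.2). The theorem is proved.

For a fixed problem and a fixed $q$, the bound obtained for $\|\dot u\|_{L^q}$ depends only on bounds for finitely many derivatives of the path.

Theorems 2 and 3 control the combination of multipliers that appears in the envelope formula. If all right-hand sides of the constraints vary independently, we can control the multipliers themselves. Here we also use the following theorem, which goes back to Vitushkin (see [11, 17]): for a $C^\infty$ mapping of a closed manifold into $\mathbb R^N$, the number of connected components of a fiber is a Lebesgue integrable function on $\mathbb R^N$.

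**Theorem 4.** *Suppose that the problem has the form*

$$f(x)\to\min,\qquad F(x)=y,\qquad g(x)\le z,$$

*with $C^\infty$ data, and that $a=(y,z)$ ranges over a compact box $A\subset\mathbb R^{l+m}$ with nonempty interior.*

*Then $v$ has bounded variation in the interior of $A$. For almost every $a\in A$, all solutions have the same unique classical multiplier $(\lambda(a),\mu(a))$, and this multiplier belongs to $L^1(A)$. If* (6.1) *holds, it belongs to $L^q(A)$ for all $1\le q<p$.*

**Proof.** Apply Sard's theorem to the mappings $(F,(g_i)_{i\in J})$ for all $J\subset\{1,\dots,m\}$. It shows that, for almost every $a$, the gradients of the active constraints are linearly independent at all feasible points. By compactness, the set of such $a$ is open in $A$. On its interior $v$ is locally Lipschitz, and wherever $v$ is differentiable, the multiplier of every solution equals $-\nabla v(a)$ (see [1, 3]).

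Let $\xi\mapsto x(\xi)$ be a smooth mapping of the $n$-torus onto $X_0$. For a large constant $T$, consider the smooth mapping

$$\Phi(\xi,\theta)=\Bigl(F(x(\xi)),\ \bigl(g_i(x(\xi))+T\sin^2\theta_i\bigr)_{i=1}^m,\ f(x(\xi))+T\sin^2\theta_0\Bigr)$$

of the $(n+m+1)$-torus into $\mathbb R^{l+m+1}$. For $a\in A$ and $r\in f(X_0)$, the inequality $v(a)\le r$ is equivalent to $(a,r)\in\operatorname{im}\Phi$.

Fix a coordinate $a_j$, and denote the remaining coordinates by $\hat a$. Delete the $j$th component of $\Phi$, and let $N_j(\hat a,r)$ be the number of connected components of the fiber of the resulting mapping over $(\hat a,r)$. The function $N_j$ is integrable by the theorem quoted above.

On the segment of $A$ determined by $\hat a$, the set $\{v\le r\}$ is the intersection of this segment with a continuous image of that fiber. It therefore has at most $N_j(\hat a,r)$ components. Hence the variation of $v$ on the segment is at most

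$$2\int_{f(X_0)}N_j(\hat a,r)\,dr.$$

Integrating in $\hat a$ for each $j$, we see that $v$ has bounded variation and that $\nabla v\in L^1(A)$.

If (6.1) holds, apply Theorem 3 to the segments of $A$ parallel to the coordinate axes. The $L^q$ bounds are uniform over these segments, so Fubini's theorem gives $\nabla v\in L^q(A)$. The theorem is proved.
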